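\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof
{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}

\title{A short proof of the necessity of moment conditions for basis pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lecu\'e and Mendelson showed that basis pursuit can fail on $1$-sparse vectors for an $N\times n$ matrix whose iid entries have subgaussian moments up to order $(\log n)/(\log N)$. We give a short proof, based on Markov's inequality and on the linear dependence of $N+1$ vectors in $\R^N$. It yields explicit constants and bounded, rather than subgaussian, moments. It also removes a logarithmic factor from the resulting lower bound on the number of measurements.

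The original statement includes a bound on the fourth moment. We obtain that bound for $N\lesssim n^{1/4}$ and show, by a separate argument, that it cannot hold beyond this range.
\end{abstract}

Let $\Gamma$ be an $N\times n$ matrix, and suppose that a sparse vector $x_0\in\R^n$ is known only through the $N$ measurements $\Gamma x_0$. Basis pursuit attempts to find $x_0$ by solving
\begin{equation}\label{eq:BP}
\min\big(\norm{t}_1:\ \Gamma t=\Gamma x_0\big).
\end{equation}

\begin{Definition}
We say that $\Gamma$ has the exact reconstruction property of order $d$, or ER($d$), if every $x_0$ with at most $d$ nonzero coordinates is the only minimizer in \eqref{eq:BP}.
\end{Definition}

The matrix {\it generated} by a random variable $x$ is $\Gamma=N^{-1/2}(x_{ij})$, where the $x_{ij}$ are independent copies of $x$. Lecu\'e and Mendelson \cite{LM17} proved that if $x$ has mean zero, variance one and $\norm{x}_{L_p}\lesssim\sqrt p$ up to $p\sim\log n$, then $N\gtrsim d\log(en/d)$ rows give ER($d$) with high probability. In \cite{LM14} they showed that one cannot manage with far fewer moments. Theorem~A of that note asserts that for $n\geq c_0$ and $N\log N\leq c_1n$ there is a mean-zero, variance one $x$ such that
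\begin{description}
\item{(a)} the matrix generated by $x$ fails ER($1$) with probability larger than $1/2$;
\item{(b)} $\norm{x}_{L_p}\leq c_2\sqrt p$ for $p=c_3(\log n)/(\log N)$;
\item{(c)} $\norm{x}_{L_4}\leq c_2$.
\end{description}
Here $c_0,\ldots,c_3$ are absolute constants. Our purpose is to give a simpler proof of this result, in the following form.

\vskip0.4cm
\noindent{\bf Theorem A.} \textit{Let $n\geq45$ and $N\log N\leq n/80$. There is a symmetric, variance one random variable $x$ such that
\begin{equation}\label{eq:moments}
\norm{x}_{L_q}\leq 1+23Nn^{-1/q}\qquad\mbox{for every } q\geq2,
\end{equation}
and the $N\times n$ matrix $\Gamma$ generated by $x$ has the following property. For each standard basis vector $e_k$, with probability at least $9/16$ there is $t\in\R^n$ with $\Gamma t=\Gamma e_k$ and $\norm{t}_1<1$. In particular, $\Gamma$ fails ER($1$) with probability at least $9/16$.}
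\vskip0.4cm

For $p=(\log n)/(\log N)$ one has $Nn^{-1/p}=1$, and so $\norm{x}_{L_p}\leq24$ (if $p<2$, this follows from $\norm{x}_{L_2}=1$). Thus (a) and (b) hold in the whole range, with $c_3=1$ and without the factor $\sqrt p$. Taking $q=4$ gives (c), with $c_2=1+23K$, whenever $N\leq Kn^{1/4}$.

The last restriction does not appear in the statement in \cite{LM14}, although the conditions imposed in the proof there force the stronger restriction $N^4\log N\lesssim n$. It cannot be avoided.

\vskip0.4cm
\noindent{\bf Theorem B.} \textit{For $q\geq2$ and $\kappa,a>0$ there is a constant $C=C(q,\kappa,a)$ with the following property. Let $x$ have mean zero and variance one, with $\norm{x}_{L_q}\leq\kappa$ and $\norm{x}_{L_1}\geq a$. If $N\geq Cn^{1/q}$, then the $N\times n$ matrix generated by $x$ satisfies ER($1$) with probability at least $3/4$.}
\vskip0.4cm

By H\"older's inequality, $1=\E x^2\leq\norm{x}_{L_1}^{2/3}\norm{x}_{L_4}^{4/3}$, so (c) implies $\norm{x}_{L_1}\geq c_2^{-2}$. Hence (a) and (c) together force $N\leq C(4,c_2,c_2^{-2})\,n^{1/4}$. Read literally, the statement in \cite{LM14} is therefore false, for instance when $N\sim\sqrt n$, and Theorem~A proves it throughout the range in which it is true. Theorem~B serves only to establish this sharpness and is not used in the proof of Theorem~A.

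One may also prescribe the number of moments instead of the number of rows.

\vskip0.4cm
\noindent{\bf Theorem A$^\prime$.} \textit{There is an absolute constant $c_0$ such that for $n\geq c_0$ and $2<p\leq2\log n$, some symmetric, variance one random variable $x$ satisfies $\norm{x}_{L_q}\leq24\sqrt q$ for $2\leq q\leq p$, while for every $N\leq\sqrt p\,n^{1/p}$ the $N\times n$ matrix generated by $x$ fails ER($1$) with probability at least $9/16$.}
\vskip0.4cm

The range $N\lesssim\sqrt p\,n^{1/p}$ is announced in \cite{LM14}, but the argument there loses a logarithm, and the journal version \cite[Theorem~C$^\prime$]{LM17} has $N\lesssim\sqrt p\,(n/\log n)^{1/p}$. Mendelson \cite{M17} removed the logarithm in a different problem, the failure of ER($2$) after the columns are normalized. By Theorem~B, the order $n^{1/p}$ is optimal for each fixed $p>2$.

The idea of adding rare spikes to a matrix of signs, and of representing a column without spikes by columns with one spike each, is due to Lecu\'e and Mendelson. In \cite{LM14,LM17} all spikes have the same height. Their proof collects such a column for every row, uses a separation argument to fit a Euclidean ball inside the absolute convex hull of these columns, and then balances several constraints on the height and frequency of the spikes.

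The proof below makes two changes. First, the convex geometry is replaced by a single linear relation among $N+1$ columns. This shows that spikes of heights $M_1,\ldots,M_N$ suffice as soon as $\sum_i1/M_i<1/2$. Second, the heights are random, and this one condition is checked by taking its expectation. The condition tolerates a few rows with short spikes, which is why no logarithm is lost.

\section{Proof of Theorem~A}

The following lemma combines the row-by-row estimate familiar from diagonally dominant matrices with the usual reason why the null space property is necessary for recovery (see \cite[Chapter~4]{FR13}).

\begin{Lemma}\label{lem:kernel}
Let $Z=(z_{ij})$ be an $N\times n$ matrix and let $k,j_1,\ldots,j_N$ be distinct column indices. Assume that all entries of these columns lie in $[-1,1]$, apart from the entries $z_{ij_i}$, whose absolute values $M_i$ satisfy $\sum_{i=1}^N1/M_i<1/2$. Then $Zt=Ze_k$ for some $t$ with $\norm{t}_1<1$.
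\end{Lemma}

\proof
The $N+1$ columns are linearly dependent, so $Zh=0$ for some $h$ supported in $\{k,j_1,\ldots,j_N\}$ with $\norm{h}_1=1$. The $i$-th equation gives
$$
M_i|h_{j_i}|=\Big|\sum_{j\neq j_i}z_{ij}h_j\Big|\leq1.
$$
Hence $\sum_i|h_{j_i}|<1/2<|h_k|$, and one may take $t=e_k-h/h_k$.
\endproof

\noindent{\bf Proof of Theorem A.}\ \
Put $R=16N$. The assumptions give $R\log R\leq n$, because $R\log R\leq80N\log N$ for $N\geq2$ and $16\log16<45$. Let $\eps$ be a symmetric sign, let $U$ be uniform on $[0,1]$ and independent of $\eps$, and set
$$
z=\eps\max\{1,Re^{-nU/4}\},\qquad x=z/\norm{z}_{L_2}.
$$
Since $\norm{z}_{L_2}\geq1$ and $16\sqrt2<23$, the bound \eqref{eq:moments} follows from
$$
\E|z|^q\leq1+R^q\int_0^\infty e^{-qnu/4}\,du\leq1+\frac{2R^q}{n},\qquad q\geq2.
$$

The matrix $\Gamma$ is a multiple of a matrix $Z$ of independent copies of $z$. Call an entry of $Z$ a {\it spike} if its absolute value exceeds $1$, and a {\it lone spike} if it is also the only spike in its column. By the definition of $z$,
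$$
P(|z|>s)=\frac4n\log\frac Rs\leq\frac1{4N},\qquad 1\leq s\leq R.
$$
In particular, any given set of at most $N$ entries is free of spikes with probability at least $3/4$.

Let $M_i$ be the largest absolute value of a lone spike in row $i$, with $M_i=1$ if there is none. A given column has a lone spike of absolute value larger than $s$ in row $i$ with probability at least $\frac34P(|z|>s)$. The columns are independent, so
$$
P(M_i\leq s)\leq\Big(1-\frac3n\log\frac Rs\Big)^n\leq\Big(\frac sR\Big)^3,\qquad1\leq s\leq R,
$$
and therefore
$$
\E\frac1{M_i}=\frac1R+\int_1^RP(M_i\leq s)\,\frac{ds}{s^2}\leq\frac3{2R}=\frac{3}{32N}.
$$
By Markov's inequality, $P(\sum_i1/M_i\geq1/2)\leq3/16$.

Thus, with probability at least $3/4-3/16=9/16$, column $k$ has no spike and $\sum_i1/M_i<1/2$. On this event each $M_i$ exceeds $1$, so it is attained by a lone spike in some column $j_i$. These spikes are lone and column $k$ has none, so $k,j_1,\ldots,j_N$ are distinct, and Lemma~\ref{lem:kernel} applies.
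\endproof

\noindent{\bf Proof of Theorem A$^\prime$.}\ \
Let $N_0=\lfloor\sqrt p\,n^{1/p}\rfloor$. As in \cite{M17}, we use the fact that $q\mapsto\sqrt q\,n^{1/q}$ decreases on $[2,2\log n]$. It gives $N_0n^{-1/q}\leq\sqrt q$ for $2\leq q\leq p$. In particular $N_0\leq\sqrt{2n}$, so for large $n$ Theorem~A applies with $N_0$ rows, and $\norm{x}_{L_q}\leq1+23\sqrt q\leq24\sqrt q$. The identity $\Gamma t=\Gamma e_k$ survives the deletion of rows, so the same $x$ works for every $N\leq N_0$.
\endproof

The rows of our matrix also have the small ball property, which is used in \cite{LM14,LM17} to compare basis pursuit with $\ell_0$-minimization. Let $z_1,\ldots,z_n$ be independent copies of $z$, put $X=(z_j)_{j=1}^n/\norm{z}_{L_2}$ and fix $t\neq0$. Conditionally on the $|z_j|$, the sum $\sum_jt_jz_j$ is a Rademacher sum with variance $\sigma^2\geq\norm{t}_2^2$ and fourth moment at most $3\sigma^4$. If $N\leq K\sqrt n$ then $\norm{z}_{L_2}\leq1+23K$, and the Paley--Zygmund inequality gives
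$$
P\Big(|\inr{X,t}|>\frac{\norm{t}_2}{2(1+23K)}\Big)\geq\frac3{16}.
$$
This range is optimal as well. The small ball property bounds $\norm{x}_{L_1}$ from below, so by Theorem~B with $q=2$, fixed small ball constants are compatible with (a) only when $N\lesssim\sqrt n$.

\section{Proof of Theorem~B}

We discard the rows that contain a large entry and use the remaining signs of a column as a dual certificate for that column.

Bennett's inequality (see \cite[Theorem~2.9]{BLM13}) states that if $Y_i$ are independent and centred, $|Y_i|\leq b$ and $\sum_i\E Y_i^2\leq v$, then for $s>0$,
$$
P\Big(\sum_iY_i\geq s\Big)\leq\exp\big(-vb^{-2}\psi(bs/v)\big),
$$
where $\psi(u)=(1+u)\log(1+u)-u$. Since $\psi(u)\geq u\log(u/e)$, it follows that
\begin{equation}\label{eq:Bennett}
P\Big(\Big|\sum_iY_i\Big|\geq s\Big)\leq2\Big(\frac{ev}{bs}\Big)^{s/b}.
\end{equation}

Set $m=2q+1$ and $L=aN/(8m)$, and let $\xi_i$ be the indicator of the event $\{\max_j|x_{ij}|\leq L\}$. If $C\geq1$ is large enough, then
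$$
P(\xi_i=0)\leq n\Big(\frac\kappa L\Big)^q\leq\Big(\frac{8m\kappa}{aC}\Big)^q\leq\frac{a^2}{16}.
$$
For $1\leq j,k\leq n$, let
$$
S_{kj}=\sum_{i=1}^N\xi_i\sgn(x_{ik})\,x_{ij}.
$$
Without the factor $\xi_i$, a summand would have mean at least $a$ when $j=k$, and mean zero otherwise. By the Cauchy--Schwarz inequality, this factor changes the mean by at most $\E(1-\xi_i)|x_{ij}|\leq a/4$. Hence
$$
\E S_{kk}\geq3aN/4\qquad\mbox{and}\qquad|\E S_{kj}|\leq aN/4\quad(j\neq k).
$$

The summands of $S_{kj}$ are independent, are bounded by $L$ in absolute value and have variance at most $1$. Centring them and applying \eqref{eq:Bennett} with $b=2L$, $v=N$ and $s=aN/4$ gives
$$
P\big(|S_{kj}-\E S_{kj}|\geq aN/4\big)\leq2\Big(\frac{16em}{a^2N}\Big)^m.
$$
There are $n^2\leq N^{m-1}$ pairs $(k,j)$, so these probabilities add up to at most $2(16em/a^2)^m/N$. As $N\geq C$, this is at most $1/4$ when $C$ is large enough. Therefore, with probability at least $3/4$,
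\begin{equation}\label{eq:certificate}
S_{kk}>aN/2>|S_{kj}|\qquad\mbox{for all }k\mbox{ and all }j\neq k.
\end{equation}

Assume \eqref{eq:certificate}, and let $\Gamma t=\Gamma e_k$ with $\norm{t}_1\leq1$. Taking the inner product with $(\xi_i\sgn(x_{ik}))_{i=1}^N$ gives $S_{kk}=\sum_jS_{kj}t_j$. If $t_j\neq0$ for some $j\neq k$, the right-hand side is strictly smaller than $S_{kk}\norm{t}_1\leq S_{kk}$, which is impossible. Hence $t=t_ke_k$, and then $t_k=1$. So each $e_k$ is the only minimizer in \eqref{eq:BP} for $x_0=e_k$, and ER($1$) follows by homogeneity.
\endproof

\end{document}
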